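# How Far Must an Explainer Walk? Optimal Hypercube Walks for Learning Sparse Boolean Formulae

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sparse explanation of a black-box decision can be learned by walking on the Boolean hypercube, changing one predicate at a time and watching the decision. In this paper, we ask how long the best such walk is when the learner may steer it freely. Let $n$ be the size of the vocabulary, $\delta$ the allowed failure probability, and $N=\min(n,1/\delta)$. We show that for every finite library of formulae the optimal length is $\Theta(n)$, $\Theta(n\log\log N)$ or $\Theta(n\log N)$, and we give a finite test that decides which. All three cases occur. We also determine the leading constant for the class of all $k$-sparse formulae. As $k\to\infty$ and $\delta\to0$, with $n\ge 2k$ and $\delta\ge 1/n$, the optimal length is $(1+o(1))(n/k)2^k\ln(1/\delta)$. It is attained by a learner that spends almost all of its budget on a simple random walk.

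**Keywords** Explainable AI · Boolean formula learning · Juntas · Hypercube walks · Ramsey theory

## 1 Introduction

Jha, Sahai, Raman, Pinto and Francis [11] explain the decisions of an AI system by learning a Boolean formula that depends on at most $k$ of $n$ predicates, with the system as an oracle. They give two ways of finding the relevant predicates. One jumps between distant inputs and bisects. The other follows a random walk on the hypercube, so that consecutive inputs differ in at most one predicate.

The second method suits a system whose inputs are costly to change, such as a physical test bed or an incremental planner. Its natural cost is the length of the walk, or equivalently the total Hamming distance between consecutive queries. This cost behaves quite differently from the number of unrestricted queries. In particular, it cannot be logarithmic in $n$, since a walk of length $L$ changes at most $L$ predicates. The logarithmic bound stated in [11, Theorem 2] rests on a mixing estimate that counts only the steps selecting a relevant predicate.

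This leads us to ask how long the shortest sufficient walk is, and whether steering can improve on a random walk. We make the following contributions:

- We classify every finite library of formulae (Theorem 1). The optimal length is $\Theta(n)$, $\Theta(n\log\log N)$ or $\Theta(n\log N)$, according to two explicit obstructions. The lower bounds hold for all adaptive randomized learners.
- We find the asymptotically optimal length, $(n/k)2^k\ln(1/\delta)$, for the class of all $k$-sparse formulae (Theorem 2). At a fixed high confidence, this is shorter by a factor of order at least $k$ than waiting for a random walk to reveal each relevant predicate.
- We show that the shortest walk meeting every subcube of codimension $k$ has length $5n-O(1)$ for $k=3$, and $\Theta(n\log n)$ for each fixed $k\ge4$.

Section 2 gives an example and Sect. 3 defines the problem. We describe two learners in Sect. 4 and prove them optimal in Sect. 5. Section 6 applies the classification, Sect. 7 discusses related work, and Sect. 8 concludes.

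## 2 Motivating Example

Consider a path planner on a map with $n$ cells, where $x_i$ says that cell $i$ is blocked. We may block or clear one cell at a time and see whether the planner takes a certain detour. Suppose that we know the shape of the explanation, but not the cells it mentions. Here are three possible shapes.

- *Two particular cells are blocked and a third is clear.*
- *Among five particular cells forming a ring, exactly two are blocked, and these two are neighbours.*
- *Two particular cells are blocked and two others are clear.*

Any cells may fill these roles. With unrestricted queries, each shape is learned with certainty from $\Theta(\log n)$ examples [7], so the query count does not separate them. Their optimal walks have lengths $\Theta(n)$, $\Theta(n\log\log n)$ and $\Theta(n\log n)$, respectively.

The reason is that a short walk changes most cells only a few times. Some small group of cells is then changed in a very regular way, and only certain assignments to that group are ever tried.

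## 3 Problem Definition

We identify inputs with vertices of $\{0,1\}^n$ and write $[n]=\{1,\dots,n\}$. The *support* of a function is the set of coordinates on which it depends. A function is *$k$-sparse* if its support has size at most $k$. A subcube of *codimension $k$* is obtained by fixing $k$ coordinates. We write $\log$ for the binary logarithm and $\delta=1-\kappa$, where $\kappa$ is the confidence parameter of [11].

### 3.1 Walking Learners

**Definition 1** A *walking learner* for an unknown $f:\{0,1\}^n\to\{0,1\}$ chooses a starting vertex and flips one coordinate at each step. It sees the label $f(x)$ of every vertex $x$ that it visits. Its choices may depend on earlier labels and on random coins. It *succeeds* if it finally outputs exactly $f$.

**Definition 2** A *template* is a Boolean function that depends on all of its arguments. A *library* $\mathcal F$ is a finite set of templates, not all constant. Its *instances* are the functions $g(x_{i_1},\dots,x_{i_r})$ with $g\in\mathcal F$ and distinct $i_1,\dots,i_r\in[n]$. We let $W_{\mathcal F}(n,\delta)$ be the least $L$ such that some learner making at most $L$ steps succeeds on each instance with probability at least $1-\delta$.

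Throughout, $k$ is the largest arity in the library. We write $W_k(n,\delta)$ when the instances are all the $k$-sparse functions. We put $N=\min(n,1/\delta)$, with $N=n$ if $\delta=0$. By cutting a learner off, we may assume that it stops within $L$ steps on every sequence of labels.

### 3.2 Silent Orders and Silent Trees

A walk *displays* $z\in\{0,1\}^Z$ on a set $Z\subseteq[n]$ if it visits a vertex whose restriction to $Z$ is $z$. A *tree on $Z$* is a rooted tree with leaf set $Z$ in which every internal node has two children.

**Definition 3** Let $z\in\{0,1\}^Z$.

- It is a *pattern of a linear order* on $Z$ if, for some $i\in Z$, it is constant on $\{j:j<i\}$ and constant on $\{j:j>i\}$.
- It is a *pattern of a tree* on $Z$ if, for some $i\in Z$, it is constant on each subtree hanging off the path from the root to $i$.

In both cases we call $i$ a *pivot*.

Call a set *mixed* if $z$ is not constant on it. Then $z$ is a pattern of a tree exactly when no node has two mixed child subtrees. To find a pivot in that case, descend from the root, entering a mixed child whenever there is one.

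**Definition 4** Let $Z$ be a nonempty set of arguments of a template $g$. An order or tree on $Z$ is *silent* if $g(y,z)=g(y,0)$ for every pattern $z$ and every assignment $y$ to the other arguments. A library has a silent order or tree if one of its templates does.

Every pattern of the left-to-right order of the leaves of a tree is a pattern of the tree. Hence a library with a silent tree also has a silent order. Both properties can be checked from the truth tables.

## 4 Learning Sparse Boolean Formulae by Walking

Both learners maintain a set $S$ of coordinates known to be relevant. If the label changes during a step, the coordinate just flipped is relevant. We write $(y,0)$ for the vertex equal to $y$ on $S$ and to $0$ elsewhere.

### 4.1 Learning Based on Tours

In this subsection, $n\ge4k$, $\delta\le1/3$, and implied constants may depend on $k$.

For each $m\ge2$ there is a set $\Sigma_m\subseteq\{0,1\}^m$ of size $O(\log m)$ that realizes every assignment to at most $k$ positions. By a union bound, any number of random strings exceeding $k2^k\ln(2m)$ has this property with positive probability.

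We give each coordinate $i$ an *address* $\alpha(i)\in\{0,1\}^d$. If $\delta\le1/n$, we take $d=\lceil\log n\rceil$ and distinct addresses. Otherwise, we take $d=\lceil\log(k^2/\delta)\rceil$ and independent uniform addresses. In both cases $d=O(\log N)$, and the relevant coordinates have distinct addresses with probability at least $1-\delta$.

We use three closed walks starting from the zero vertex.

- **Tour 1.** Flip and restore each coordinate in turn. Set coordinates $1,\dots,n$ to one, in this order. Flip and restore each coordinate again. Set coordinates $1,\dots,n$ to zero, in this order. The length is $6n$.
- **Tour 2.** For each $\sigma\in\Sigma_d$, set the coordinates to one in the lexicographic order of $\alpha(i)\oplus\sigma$, breaking ties arbitrarily, and then return to zero. The length is $O(n\log\log N)$. These orders come from the construction of Hajnal and Spencer [17], as presented in [9].
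- **Tour 3.** View each $\sigma\in\Sigma_{2^d}$ as a function on addresses, and visit the vertex $(\sigma(\alpha(i)))_{i\in[n]}$. The length is $O(n\log N)$.

**Lemma 1** *Let $Z$ be a nonempty set of at most $k$ coordinates with distinct addresses. On $Z$, Tour 1 displays all patterns of some order, Tour 2 displays all patterns of some tree, and Tour 3 displays all assignments.*

*Proof* A pattern of the natural order has the form $1\cdots10\cdots0$ or $0\cdots01\cdots1$, or has a single one or a single zero. Tour 1 displays all of these. The claim for Tour 3 is the defining property of $\Sigma_{2^d}$.

For Tour 2, build a tree by splitting $Z$ at the first position where its addresses differ, and recursing. Let $z$ be a pattern with pivot $i$. Each subtree hanging off the path to $i$ consists of the $j\in Z$ whose address first differs from $\alpha(i)$ at one particular position $p$. These positions are distinct, and there are fewer than $k$ of them.

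The subtree at position $p$ precedes $i$ exactly when $\alpha(i)_p\oplus\sigma_p=1$. So for some $\sigma\in\Sigma_d$, the subtrees preceding $i$ are precisely those on which $z$ is one. The tour then displays $z$ just before or just after it flips $i$. □

**Algorithm 1** Learning with a tour

1. Set $S=\emptyset$.
2. For each $y\in\{0,1\}^S$, go to $(y,0)$ and run the tour, skipping all flips of coordinates in $S$.
3. As soon as a step of such a run changes the label, add its coordinate to $S$ and restart step 2.
4. If no run changes the label, output $x\mapsto f(x_S,0)$.

We use Tour 1 if the library has no silent order, Tour 2 if it has a silent order but no silent tree, and Tour 3 otherwise.

**Lemma 2** *Algorithm 1 makes at most $2^{k+1}$ runs and succeeds with probability at least $1-\delta$.*

*Proof* Only relevant coordinates enter $S$, which gives the bound on the runs. Suppose that the relevant coordinates have distinct addresses, and that a nonempty set $Z$ of them is missing from $S$ at the end. For every $y$, the function $f(y,\cdot)$ is then constant on the assignments that the tour displays on $Z$.

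By Lemma 1, this gives a silent order for Tour 1 and a silent tree for Tour 2. For Tour 3, it shows that $f$ does not depend on $Z$. Each is a contradiction. Thus $S$ is the support and the output is $f$. □

### 4.2 Learning Based on Random Walks

We now treat all $k$-sparse functions, with $k$ large and $n\ge2k$. Here $o(1)$ tends to zero as $k\to\infty$, uniformly in the other parameters.

A *probe* moves to a uniformly random vertex and then makes $nk$ steps, each flipping a uniformly random coordinate. It costs at most $n(k+1)$ steps. We analyze it by the standard spectral method for hitting times [1].

**Lemma 3** *There is $p=p(k)=(1-o(1))k^22^{-k}$ with the following property. For every set $R$ of $k$ coordinates and every $E\subseteq\{0,1\}^R$, a probe displays a member of $E$ with probability at least $p\min(|E|,k)$.*

*Proof* By shrinking $E$, we may assume that $1\le a=|E|\le k$. The transition operator $T$ of the walk projected to $R$ is symmetric. Its eigenvalue on the parity function $\chi_I$, $I\subseteq R$, is $1-2|I|/n\ge0$.

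Let $w(I)$ be the average of $\chi_I$ over $E$. Then $|w(I)|\le1$, and $\sum_Iw(I)^2=2^k/a$ by Parseval's identity. Put $B=\sum_{I\ne\emptyset}w(I)^2/|I|$. By Hoeffding's inequality, at most $2^ke^{-2\sqrt k}$ sets $I$ have size below $k/2-k^{3/4}$. Therefore
$$B+1\le\frac{2^k}{a(k/2-k^{3/4})}+2^ke^{-2\sqrt k}+1=(1+o(1))\frac{2^{k+1}}{ak}.$$

If a real function $h$ vanishes on $E$, then $\sum_I\hat h(I)w(I)=0$. The Cauchy–Schwarz inequality gives $\hat h(\emptyset)^2\le B\sum_I|I|\hat h(I)^2$, so $\|h\|^2\le(B+1)\sum_I|I|\hat h(I)^2$. Hence
$$0\le\langle h,Th\rangle\le\Big(1-\frac{2}{n(B+1)}\Big)\|h\|^2.$$
This bounds the norm of $T$ restricted to the complement of $E$. A uniformly started walk of $nk$ steps therefore avoids $E$ with probability at most
$$e^{-2k/(B+1)}\le\exp\big(-(1-o(1))ak^22^{-k}\big).$$
Since $ak^22^{-k}\to0$, the lemma follows. □

Starting a new search for each relevant coordinate could cost $k$ long waits. The next algorithm avoids this by examining each discovery until its label is the majority label among the vertices that agree with it on $S$. A rare discovery then yields many coordinates at once. Write $h_S(x)=f(x_S,0)$.

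**Algorithm 2** Learning with probes

1. Set $S=\emptyset$ and $b=\lceil\log(2k/\delta)\rceil$, and read $h_S$.
2. Run $\lceil p^{-1}\ln(2e^3/\delta)\rceil$ probes. Whenever a probe reaches a vertex $x$ with $f(x)\ne h_S(x)$, end that probe and do the following.
   - (a) Follow a shortest path from $x$ to $(x_S,0)$ until the label changes. Add the responsible coordinate to $S$.
   - (b) Visit a *batch* of $b$ independent uniform vertices that agree with $x$ on $S$. If one has label different from $f(x)$, follow a shortest path from it to $x$ until the label changes, add the responsible coordinate to $S$, and repeat (b).
   - (c) Read the table of the new $h_S$ along a Gray code.
3. Output $h_S$.

**Lemma 4** *For $0<\delta\le1/3$, Algorithm 2 succeeds with probability at least $1-\delta$ and makes at most $(1+o(1))(n/k)2^k(\ln(1/\delta)+5)$ steps.*

*Proof* The probes cost $(1+o(1))(n/k)2^k\ln(2e^3/\delta)$ steps. Every batch follows an addition to $S$, so there are at most $k$ batches. The Gray codes cost at most $2^{k+1}\le(n/k)2^k$ steps in total. All other moves cost $O(nkb)$. This proves the bound on the length.

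Say that a batch *errs* if all its labels equal $f(x)$, although at most half of the vertices agreeing with $x$ on $S$ have that label. Some batch errs with probability at most $k2^{-b}\le\delta/2$.

Fix a set $R$ of $k$ coordinates containing the support. For $u,v\ge1$, define
$$\rho_v=\min(k,2^{v-1}+1),\qquad C_u=\prod_{v=1}^{u-1}(1-1/\rho_v)^{-1},\qquad C_0=0.$$
The factor with index $v$ is at most $\exp(1/(k-1)+2^{1-v})$, so $C_k\le e^3$.

Consider a state with $k-|S|=u$ and $m$ probes left. We claim that, from this state, the probability that no batch errs and the output is wrong is at most $C_u(1-p)^m$. We use induction on $m$. Let $E\subseteq\{0,1\}^R$ be the set where $f\ne h_S$. If $E$ is empty, the output is correct. Otherwise $u\ge1$ and $C_u\ge1$, which settles $m=0$.

For $m\ge1$, put $a=\min(|E|,k)$. By Lemma 3, the next probe finds a vertex $x$ with some probability $\pi\ge pa$. Suppose that it does and that no batch errs. Let $S'$ be the enlarged set, and put $u'=k-|S'|<u$. The last batch shows that more than $2^{u'-1}$ points of $\{0,1\}^R$ agree with $x$ on $S'$ and have label $f(x)$. All of them lie in $E$. If $u'\ge1$, then $a\ge\rho_{u'}$, and so
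$$C_{u'}=(1-1/\rho_{u'})C_{u'+1}\le(1-1/a)C_u.$$
The inequality $C_{u'}\le(1-1/a)C_u$ also holds for $u'=0$. By induction, the probability in the claim is at most
$$C_u(1-p)^{m-1}\big(1-\pi+\pi(1-1/a)\big)\le C_u(1-p)^m.$$
In the initial state, this is at most $\delta/2$. □

## 5 Complexity Analysis

### 5.1 Assignments Displayed by a Short Walk

Fix a walk $x^0,\dots,x^L$. A coordinate is *$t$-light* if the walk flips it at most $t$ times. Put
$$M_{\rm order}(s,t)=2^{s2^{4t+6}},\qquad M_{\rm tree}(s,t)=2^{(2t+1)s}.$$

**Lemma 5** *Any $M_{\rm order}(s,t)$ coordinates that are $t$-light include $s$ on which the walk displays only patterns of their natural order.*

*Proof* Colour each pair $i<j$ by the initial values $(x^0_i,x^0_j)$ together with the word in the letters "lower" and "higher" that lists their flips chronologically. There are at most $c=2^{2t+3}$ colours. By Ramsey's theorem [10], any $c$-colouring of the pairs of a set of size $c^{cs}$ has a monochromatic subset of size $s$. Since $c^{cs}\le M_{\rm order}(s,t)$, we obtain such a subset $Z$.

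Consider the $r$-th flip of some $i\in Z$. For $j\in Z$ with $j<i$, the common colour determines the value of coordinate $j$ at this moment. These values are therefore equal, and the same holds for the $j>i$. The assignments just before and just after the flip are thus patterns with pivot $i$.

This covers every displayed assignment unless no member of $Z$ is ever flipped. In that case, the colour shows that all members except possibly the last have the same value, which again gives a pattern. □

The next proof combines a halving argument for permutations [9, Lemma 2.1] with a merge of the flip times.

**Lemma 6** *Given a tree with $s$ leaves and any $M_{\rm tree}(s,t)$ coordinates that are $t$-light, we can place $s$ of these coordinates at the leaves so that the walk displays only patterns of the tree.*

*Proof* Since $2(t+1)\le2^{2t+1}$, at least $2^{(2t+1)(s-1)}$ of the coordinates share an initial value and a number $u\le t$ of flips. We use only these. We claim that any $2^{2t+1}m$ of them contain disjoint sets $A,B$, each of size at least $m$, that are never mixed at the same time. The lemma follows by assigning $A$ and $B$ to the children of the root and recursing.

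Start with any split into sets $A,B$ of size $4^tm$. Let $\tau_a(i)$ be the time of the $a$-th flip of $i$. Set two counters $a=b=1$, and repeat the following while $a,b\le u$.

The times $\tau_a(i)$, $i\in A$, and $\tau_b(j)$, $j\in B$, are all distinct. Split them at their median. Either the earlier half contains at least half of $A$ and the later half contains at least half of $B$, or the reverse holds. Keep exactly half of each set accordingly.

- If the kept times from $A$ come first, then every $a$-th flip in $A$ precedes every $b'$-th flip in $B$ for all $b'\ge b$. Increase $a$.
- Otherwise, every $b$-th flip in $B$ precedes every $a'$-th flip in $A$ for all $a'\ge a$. Increase $b$.

There are at most $2t$ rounds, so both sets end with at least $m$ members. Shrinking the sets preserves earlier conclusions. For the final sets, let $I_a$ be the smallest time interval containing the $a$-th flips in $A$, and define $J_b$ similarly for $B$. Every $I_a$ is disjoint from every $J_b$, because they were separated in the first round in which a counter passed one of these two indices.

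If $A$ is mixed at some time, two of its members have been flipped different numbers of times, so that time lies in some $I_a$. The same holds for $B$ and the $J_b$. This proves the claim. □

### 5.2 Complexity for a Fixed Library

**Theorem 1** *Let $\mathcal F$ be a library with largest arity $k$. For $n\ge4k$ and $0\le\delta\le1/3$,*
$$W_{\mathcal F}(n,\delta)=\begin{cases}\Theta(n)&\text{if }\mathcal F\text{ has no silent order},\\ \Theta(n\log\log N)&\text{if }\mathcal F\text{ has a silent order but no silent tree},\\ \Theta(n\log N)&\text{if }\mathcal F\text{ has a silent tree}.\end{cases}$$
*The implied constants depend only on $k$.*

*Proof* The upper bounds follow from Lemma 2. For the lower bounds, consider a learner with at most $L$ steps and failure probability at most $\delta$.

First take $m=\lfloor n/k\rfloor\ge4$ nonconstant instances with disjoint supports. Fix the coins, and consider the two executions in which all labels are $0$ and all labels are $1$. They flip coordinates in at most $2L$ of the supports. Every other instance produces one of these two executions, so at most two of those instances are learned. Averaging over the coins gives $2m/3\le2L+2$. Hence $L\ge m/12=\Omega(n)$.

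Now suppose that $g\in\mathcal F$ has a silent order or tree on a set $Z$ of $s$ arguments. Put $t=\lfloor4L/n\rfloor$, and let $M$ be $M_{\rm order}(s,t)$ or $M_{\rm tree}(s,t)$ accordingly. We show that
$$N\le(4M)^s.\tag{1}$$
This is clear if $n<2M$, so assume that $n\ge2M$.

Place the other arguments of $g$ on a fixed set $S$ of coordinates. Each injection $\varphi:Z\to[n]\setminus S$ gives an instance $f_\varphi(x)=g(x_S,x\circ\varphi)$. Fix the coins and run the learner with the labels $g(x_S,0)$. Call $\varphi$ *hidden* if $x\circ\varphi$ is a pattern of the silent order or tree at every vertex $x$ of the resulting walk. For a hidden $\varphi$, the learner sees the same labels on $f_\varphi$ and gives the same output.

If this output equals some $f_\psi$, let $R=\psi(Z)$. Otherwise, let $R=\emptyset$. Call a coordinate *available* if it is $t$-light and lies outside $S\cup R$. At most $n/4$ coordinates are not $t$-light, and $|S\cup R|\le k\le n/4$. So at least $n/2$ coordinates are available. The learner fails on every hidden $\varphi$ with available image, since $f_\varphi$ has support $S\cup\varphi(Z)$ and so differs from the output.

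A uniformly random $\varphi$ has available image with probability at least $4^{-s}$. Conditioned on this, it can be sampled by choosing $M$ available coordinates at random and then a random injection into them. By Lemma 5 or Lemma 6, at least one of these at most $M^s$ injections is hidden. So for every value of the coins, the learner fails with probability at least $(4M)^{-s}$ over $\varphi$. Thus $\delta\ge(4M)^{-s}$, which proves (1).

For a silent order, (1) gives $\log\log N=O(t+1)$. For a silent tree, it gives $\log N=O(t+1)$. Since $L=\Omega(n)$, we have $t+1=O(L/n)$, and the theorem follows. □

### 5.3 Complexity for All Sparse Formulae

To match Lemma 4, we show that no walk finds a random subcube appreciably faster than a random walk does. We begin with an inequality for random sets. Its proof replaces the sets by uniformly random ones, one at a time, in the manner of Lindeberg's method.

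**Lemma 7** *There are numbers $\beta_K\to1$, defined for $K\ge2$, with the following property. Let $A_1,\dots,A_K$ be independent, identically distributed random subsets of a finite set $U$, whose distribution is invariant under complementation. Then*
$$\Pr[A_1\cap\dots\cap A_K=\emptyset]\ge\exp(-\beta_K2^{-K}|U|).$$

*Proof* Put $\lambda=2^{-K}|U|$, $U_j=A_1\cap\dots\cap A_j$, and $q_j=\mathbb E(1-2^{j-K})^{|U_j|}$. With $0^0=1$, the probability in question is $q_K$. For $X\subseteq U$, put
$$\pi(X)=\Pr[X\subseteq A_1]=\Pr[X\cap A_1=\emptyset].$$

Fix $1\le j<K$. Form $Y$ by keeping each element of $U_j$ independently with probability $\theta=2^{j+1-K}$. Then
$$q_j=\mathbb E\,2^{-|Y|},\qquad q_{j+1}=\mathbb E\,\pi(Y),\qquad \Pr[Y=X]\le\theta^{|X|}\pi(X)^j.$$
In particular, $\pi(Y)>0$ almost surely. By Hölder's inequality,
$$q_j^{j+1}\le q_{j+1}^j\,\mathbb E\big[\pi(Y)^{-j}2^{-(j+1)|Y|}\big]\le q_{j+1}^j\sum_{X\subseteq U}2^{-K|X|}\le q_{j+1}^je^\lambda.$$
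Taking logarithms shows that $(\lambda-\ln q_j)/j$ is nonincreasing in $j$.

Let $J=\lfloor\sqrt K\rfloor$ and $\gamma=-2^J\ln(1-2^{-J})$. Since $\mathbb E|U_{K-J}|=2^J\lambda$, Jensen's inequality gives $-\ln q_{K-J}\le\gamma\lambda$. Hence $-\ln q_K\le\beta_K\lambda$, where
$$\beta_K=\frac{K}{K-J}(1+\gamma)-1\to1.\qquad □$$

Applying Lemma 7 to all the vertices of a walk would lose a factor of about $n/k$. We want to count only the times at which the walk *enters* a subcube. The difficulty is that these times depend on the literals defining the subcube. We use two of the literals to remove this dependence for $K$ others.

**Lemma 8** *For every $\eta>0$ there is $C$ such that, for $k\ge C$ and $n\ge2k$, every walk of length $L$ misses at least a fraction*
$$\exp\big(-(1+\eta)2^{-k}(1+kL/n)\big)-C/n$$
*of the subcubes of codimension $k$.*

*Proof* Fix $K$ with $\beta=\beta_K\le1+\eta/2$, and put $r=k-K-2$. Let $D$ be a uniformly random subcube of codimension $r$, and let $\mu$ be the uniform distribution on the literals of its $n-r$ free coordinates.

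Let $P$ be the set of times at which the walk enters $D$, including time $0$ if $x^0\in D$. For a literal $a$, let $F_a$ be the set of times $\tau\ge1$ such that step $\tau$ flips the coordinate of $a$ and $x^\tau\in D$. Put $t_D=\mathbb E_{a\sim\mu}|F_a|$. Summing over the steps gives
$$\mathbb E_D|P|=2^{-r}(1+rL/n),\qquad\mathbb E_D\,t_D=2^{-r}L/n.\tag{2}$$

Fix $D$, and draw literals $c,c',a_1,\dots,a_K$ independently from $\mu$. Let $q_D$ be the probability that no vertex of the walk lies in $D$ and satisfies all of them. We claim that
$$q_D\ge\exp\big(-\beta2^{-K}(|P|/4+2t_D)-Kt_D\big).\tag{3}$$

Given $c$ and $c'$, define
$$G=\{a: c\wedge c'\text{ is false at }x^\tau\text{ for all }\tau\in F_a\},$$
$$U=\{\tau\in P:c\wedge c'\text{ is true at }x^\tau\}\cup F_c\cup F_{c'}.$$
Suppose that all the $a_i$ lie in $G$, and that the walk reaches a vertex of $D$ satisfying all $K+2$ literals. The first such time lies in $P$, $F_c$, $F_{c'}$ or some $F_{a_i}$. The definition of $G$ excludes the last possibility, so this time lies in $U$.

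The set $G$ is closed under negation. When it is nonempty, we may therefore apply Lemma 7 to the sets $\{\tau\in U:a_i\text{ is true at }x^\tau\}$, with the $a_i$ conditioned to lie in $G$. Write $\Phi=\exp(-\beta2^{-K}|U|/K)$. Lemma 7 and Jensen's inequality give
$$q_D\ge\mathbb E_{c,c'}\big[(\mu(G)\Phi)^K\big]\ge\big(\mathbb E_{a,c,c'\sim\mu}[\mathbf 1_{a\in G}\,\Phi]\big)^K.\tag{4}$$

We bound the last expectation by a change of measure. Given $a$, group the literals into classes according to their values at the times in $F_a$. Let $w(a,c)$ be the $\mu$-measure of the class of $c$, which is also that of the class of $\neg c$. Define a distribution $\nu$ by drawing $a,c$ independently from $\mu$, and then drawing $c'$ uniformly from the class of $\neg c$. Under $\nu$ we always have $a\in G$. On its support, $\nu$ has density $1/w$ with respect to $\mu^3$. Hence
$$\mathbb E_{\mu^3}[\mathbf 1_{a\in G}\,\Phi]\ge\mathbb E_\nu[w\Phi]\ge\exp(\mathbb E_\nu\ln w+\mathbb E_\nu\ln\Phi).\tag{5}$$

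Given $a$, the mean of $-\ln w$ is the entropy of the class of $c$. There are at most $2^{|F_a|}$ classes, so $-\mathbb E_\nu\ln w\le t_D$.

Both $c$ and $c'$ have marginal $\mu$ under $\nu$. Given $a$ and the class of $c$, the literals $c$ and $\neg c'$ are independent and identically distributed. At any fixed vertex, $c\wedge c'$ therefore holds with probability at most $1/4$. Thus $\mathbb E_\nu|U|\le|P|/4+2t_D$. Substituting these two estimates into (5) and (4) proves (3).

Now average (3) over $D$, using Jensen's inequality and (2):
$$\mathbb E_D\,q_D\ge\exp\Big(-2^{-k}\big[\beta(1+kL/n)+(8\beta+K2^{K+2})L/n\big]\Big).$$
For large $k$ we have $8\beta+K2^{K+2}\le\eta k/2$, so the square bracket is at most $(1+\eta)(1+kL/n)$.

Finally, two of the $K+2$ literals share a coordinate with probability at most $(K+2)^2/n$. Conditioned on distinct coordinates, they define together with $D$ a uniformly random subcube of codimension $k$. The lemma follows. □

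**Theorem 2** *For every $\varepsilon>0$ there is $C$ such that, whenever $k\ge C$, $n\ge2k$ and $1/n\le\delta\le1/C$,*
$$(1-\varepsilon)\frac nk2^k\ln\frac1\delta\ \le\ W_k(n,\delta)\ \le\ (1+\varepsilon)\frac nk2^k\ln\frac1\delta.$$

*Proof* The upper bound follows from Lemma 4. For the lower bound, let the target be the indicator of a uniformly random subcube of codimension $k$. There are at least $n$ such subcubes. Fix the coins of a learner with at most $L$ steps, and consider its walk when all labels are $0$. The learner fails on all but at most one of the subcubes that this walk misses.

Apply Lemma 8 with $\eta=\varepsilon/2$, and let $C_0$ be its constant. Averaging over the coins gives
$$\exp\big(-(1+\eta)2^{-k}(1+kL/n)\big)\le\delta+(C_0+1)/n\le(C_0+2)\delta.$$
Therefore
$$L\ge\frac nk\left(\frac{2^k}{1+\eta}\ln\frac1{(C_0+2)\delta}-1\right),$$
which implies the claim when $C$ is large enough. □

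**Observation 1** *Waiting for a uniformly started random walk to reveal each relevant coordinate by a label change requires $\Omega(n2^k)$ steps at constant confidence.* Indeed, for a conjunction of $k$ variables, each step reveals a given one of them with probability at most $2/(n2^k)$. Algorithm 2 needs only $O(n2^k/k)$ steps at constant confidence.

## 6 Case Studies

We now apply the results of Sect. 5 and justify the claims of Sect. 2.

### 6.1 Small, Monotone and Conjunctive Explanations

On at most three arguments, every assignment is a pattern of every order, and hence of every tree. So a silent order needs $|Z|\ge4$, and $W_k(n,\delta)=\Theta(n)$ for $k\le3$. A monotone template also has no silent order, since $g(y,0)=g(y,1\cdots1)$ for all $y$ would make it independent of $Z$. In these cases, certainty costs only a constant factor more than confidence $2/3$.

Consider next a conjunction of literals. If at most one literal is positive, or at most one is negative, its satisfying assignment restricts to a pattern of every order on every $Z$. One of the two constant patterns falsifies it. So no order is silent, and the optimal length is $\Theta(n)$.

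Otherwise, the conjunction contains $x_1\wedge\neg x_2\wedge x_3\wedge\neg x_4$ after renaming. The tree $((1,2),(3,4))$ is silent, because every satisfying assignment makes both children of the root mixed. The optimal length is then $\Theta(n\log N)$. In particular, $W_k(n,\delta)=\Theta(n\log N)$ for each fixed $k\ge4$.

### 6.2 The Ring Explanation

Let $g(x_1,\dots,x_5)$ be true exactly when the set of true arguments is an edge of the cycle $1,2,3,4,5$. Consider the order $1,3,5,2,4$. Its only patterns with two ones are the indicators of $\{1,3\}$ and $\{2,4\}$. Neither is an edge, so this order is silent.

No tree is silent. It suffices to check $|Z|\ge4$, where $g(y,0)=0$ for every $y$. There are three cases.

- If $|Z|=4$, set the remaining argument and one of its neighbours to one. An assignment to $Z$ with a single one is a pattern of every tree.
- If $|Z|=5$ and the root has a leaf child $v$, take an edge $\{v,w\}$. Its indicator is a pattern with pivot $w$.
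- If the root splits the five leaves into two and three, the three contain an edge of the cycle. Its indicator is constant on the other side. It is a pattern because every assignment to a tree with three leaves is one.

In each case, a pattern makes $g$ true. The optimal length is therefore $\Theta(n\log\log N)$.

Five arguments are necessary for this behaviour. The order $1,2,3,4$ and the tree $((1,2),(3,4))$ have the same twelve patterns, so a silent order on four arguments always gives a silent tree.

### 6.3 Walks That Meet Every Subcube

**Observation 2** *The shortest walk meeting every subcube of codimension $k$ has length $5n-O(1)$ for $k=3$, and $\Theta(n\log n)$ for each fixed $k\ge4$.*

*Proof* For $k\ge4$, Tour 3 with distinct addresses gives the upper bound. For the lower bound, at least $n/2$ coordinates are $\lfloor2L/n\rfloor$-light. Lemma 6, applied to $((1,2),(3,4))$, forces $M_{\rm tree}(4,\lfloor2L/n\rfloor)>n/2$.

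For $k=3$, the first $5n$ steps of Tour 1 suffice. Conversely, suppose that $M_{\rm order}(3,4)$ coordinates are $4$-light. The proof of Lemma 5 gives a monochromatic triple. Its members have the same initial value and the same number of flips, so the projected walk starts and ends in $\{000,111\}$. The first member flips only when the other two agree, and so does the last.

Thus $010$ can be visited only by an excursion from $000$, and $101$ only by an excursion from $111$. Each excursion flips the middle member twice. Passing between $000$ and $111$ flips it once more, giving five flips, a contradiction. So all but $O(1)$ coordinates are flipped at least five times. □

## 7 Related Work

Sparse functions are known in learning theory as juntas. Blum, Hellerstein and Littlestone [3] used membership queries to locate relevant variables, and Damaschke [7] related deterministic junta learning to universal sets such as our $\Sigma_m$. Bshouty and Costa [4] gave a randomized learner with $O(k\log n+2^k\log(1/\delta))$ queries for $\delta\le1/k$. Joining these queries by shortest paths multiplies that bound by $n$. Its second term is then larger than the bound of Theorem 2 by a factor of order $k$. Hashing variables at random, as in our addresses, is standard in this literature.

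Learning from a walk that the learner does not control was studied by Bshouty, Mossel, O'Donnell and Servedio [5]. Juntas in that model were treated by Arpe and Mossel [2], Kanade and Mossel [13], and recently Cornacchia, Mikulincer and Mossel [6]. These works analyze a prescribed random process. Our lower bounds apply to every way of steering the walk. We are not aware of an earlier determination of the optimal length.

Kleitman and Spencer [15] showed that, for fixed $k\ge2$, the smallest set meeting every subcube of codimension $k$ has size $\Theta(\log n)$. Observation 2 shows that for walks the logarithm appears only from $k=4$ onwards. In software testing, the cost of changing parameters between consecutive tests has been studied as an optimization problem [14, 19].

The closest methods come from families of permutations. Spencer [17] found covering conditions whose optimal families have sizes $\Theta(\log\log n)$ and $\Theta(\log n)$. Füredi [8] asked whether these and $\Theta(1)$ are the only rates for a broad class of conditions. Johnson and Wickes [12] confirmed this for partial shattering of triples. Girão, Michel and Tamitegama [9] then found a fourth rate, $\Theta(\sqrt{\log n})$. We borrow the lexicographic orders and the halving step from this line of work. Its lower bounds do not apply directly, since a walk need not flip its coordinates in rounds. Theorem 1 shows that no fourth rate exists for walking learners.

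Finally, the conditionally independent resampling in Lemma 8 is a device familiar from entropy proofs of cases of Sidorenko's conjecture [16, 18].

## 8 Conclusion and Future Work

We determined the order of the shortest learning walk for every finite library, and its leading constant for $k$-sparse formulae when $k$ is large, $n\ge2k$, and $\delta$ is small but at least $1/n$. We leave three questions open. First, the dependence on $k$ is unresolved when $\delta$ is much smaller than $1/n$. For large $k$ and $n\ge2k$, Lemma 8 and a union bound with Lemma 3 place the shortest walk meeting all subcubes of codimension $k$ between orders $(n/k)2^k\log n$ and $n2^k\log n$. Second, one could limit the number of oracle calls along the walk and ask for the best trade-off with its length. Third, our classification is for Boolean predicates, and we do not know which rates occur for variables with three or more values.
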